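# Convex constraints or constant risk aversion: a dichotomy for the existence of optimal portfolios in Brownian markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider expected utility from terminal wealth for a $C^3$ utility function $U$ with $U'>0>U''$ and a compact portfolio constraint $\mathscr C$. An optimal strategy exists in all Brownian markets with bounded coefficients, allowing for a random liability or price index, if and only if $\mathscr C$ is convex or $U$ has constant risk aversion. Risk aversion is relative if proportions are constrained and absolute if amounts are. In every other case, existence fails in a Black–Scholes model with deterministic drift, whichever Brownian filtration the agent uses. No liability or index is needed if the origin is an isolated point of $\mathscr C\neq\{0\}$. The proof derives a free boundary from the Bellman equation and shows that optimal wealth would have to be sticky at that boundary.

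## 1. Introduction

There are two standard ways to prove that a constrained investor in continuous time has an optimal strategy. Convex duality treats general utility functions, but needs convex constraints; see Cvitanić and Karatzas [5], Karatzas and Kardaras [12] and Larsen and Žitković [14]. The Bellman equation treats closed constraints of any shape, but it reduces to a backward stochastic differential equation (BSDE) by factoring out wealth, and this uses exponential, power or logarithmic utility. Hu, Imkeller and Müller [10] proved existence for these three utilities in Brownian markets with bounded coefficients. Nutz [17] developed the equation for power utility in general semimartingale models and described the two methods as complementary. We ask whether there is an existence theorem outside their combined range.

Our first result is that there is none. Fix a $C^3$ utility function and a compact constraint set, and allow for a liability or price index. Then optimal strategies exist in all Brownian markets with bounded coefficients *if and only if the set is convex or the risk aversion is constant*.

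The second result shows that the failure occurs in a *Black–Scholes model with deterministic drift*, for an interval of initial capitals and in every Brownian filtration. If there is a minimal position size, no liability or index is involved. In particular, consider an agent who must hold either only the stock or only the bank account. She has an optimal policy for all bounded deterministic drifts exactly when her utility is power or logarithmic. Thus the existence theorems of [10] extend to no further utility function in our class.

The mechanism can be described informally in this last example. Suppose that relative risk aversion decreases with wealth and that the drift increases with time. The agent should hold the stock exactly when her wealth exceeds a falling threshold. On reaching the threshold she leaves the market, but its fall calls her back at once. Her wealth therefore behaves like a sticky Brownian motion.

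The equation for that process has no strong solution (Chitashvili [4]; see also [2, 7]). Using the coupling method of Tsirelson [22], Warren [23] showed that it cannot be realized in a Brownian filtration at all. We use a variant of their argument. The main work is to obtain, for arbitrary utility and constraint, a threshold regular enough for this argument. The Bellman equation is degenerate and its Hamiltonian need not be smooth.

The approach of [10] has been extended to continuous filtrations [15], consumption [3, 17], Lévy models [18] and unbounded data [11], always for homothetic or exponential preferences. Horst et al. [9] treat general utilities by forward–backward systems, without nonconvex constraints. In discrete time, existence can be proved without convexity [20]. Constant relative risk aversion has been characterized through mutual fund theorems in [21], and sticky Brownian motion is known to arise in optimal contracting [24].

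Section 2 specifies the problem and the geometry of the constraints. Section 3 states the results and proves the existence part. Section 4 uses the Bellman equation to determine what an optimal strategy would have to do, and Section 5 shows that no strategy can do it. Appendix A contains the analysis of the free boundary.

## 2. Preliminaries

We write $x^\top$ for the transpose, $|x|$ for the Euclidean norm, $\pi\bullet R$ for a stochastic integral and $\mathcal E$ for the stochastic exponential. Subscripts on deterministic functions of several variables denote partial derivatives. A *Brownian filtration* is the augmented filtration of a Brownian motion of finite dimension.

### 2.1. The optimization problem

A *Brownian market* consists of a horizon $T$, the Brownian filtration $\mathbb F$ of some Brownian motion $B$, and the returns
$$dR_t=b_t\,dt+\sigma_t\,dB_t,\qquad R_0=0,$$
of $d$ assets, where $b$ and $\sigma$ are bounded and predictable. It also includes a scalar Itô process $H$ with bounded coefficients and $H_0=0$. The interest rate is zero.

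A *strategy* is a predictable process $\pi$ with values in $\mathscr C\subseteq\mathbb R^d$. A parameter $\theta\in\{0,1\}$ distinguishes two problems.

* **Proportions** ($\theta=1$). The utility $U$ is defined on $(0,\infty)$, the wealth is $X=x_0\mathcal E(\pi\bullet R)$, and the objective is $E[U(e^{-H_T}X_T)]$.
* **Amounts** ($\theta=0$). The utility $U$ is defined on $\mathbb R$, the wealth is $X=x_0+\pi\bullet R$, and the objective is $E[U(X_T-H_T)]$.

In the second problem $H_T$ is a liability. In the first, $e^{H}$ is a price index or benchmark. For $U(x)=x^p/p$ it gives the utility random field of [17] with $D_T=e^{-pH_T}$.

**Assumptions 2.1.** The set $\mathscr C$ is nonempty and compact. The function $U$ is of class $C^3$, with $U'>0$ and $U''<0$.

These assumptions hold throughout. For $\theta=1$, let $Z=\log X-H$ and $\varphi(z)=U(e^z)$. For $\theta=0$, let $Z=X-H$ and $\varphi=U$. In both cases the objective is $E[\varphi(Z_T)]$, and
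$$r:=\theta-\varphi''/\varphi'>0$$
is the *risk aversion*: relative for $\theta=1$ and absolute for $\theta=0$.

Since all coefficients are bounded,
$$\sup_\pi E\Big[\sup_{t\le T}e^{k|Z_t|}\Big]<\infty\qquad\text{for all }k>0. \tag{2.1}$$
By concavity of $U$, the objective is therefore well defined in $[-\infty,\infty)$ and bounded from above. A strategy is *optimal* if it attains the supremum.

### 2.2. Constraints and tie points

We call $a\in\mathscr C$ a *tie point* if there are $n\in\mathbb R^d$ and $a'\in\mathscr C\setminus\{a\}$ such that $a$ and $a'$ are both nearest points of $\mathscr C$ to $a+n$. Motzkin's theorem [16] states that a closed subset of $\mathbb R^d$ with unique nearest points is convex. Hence every nonconvex $\mathscr C$ has a tie point. If the origin is an isolated point of $\mathscr C\ne\{0\}$, then it is a tie point: take $a'$ of minimal norm in $\mathscr C\setminus\{0\}$ and $n=a'/2$.

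Given $a,a',n$, let $\mathscr D=\mathscr C-a$ and $\gamma=|a'-a|>0$. Then
$$n^\top\xi\le\tfrac12|\xi|^2\quad\text{for }\xi\in\mathscr D,\qquad\text{with equality at }0\text{ and }a'-a. \tag{2.2}$$
For $u\in\mathbb R$ and $\xi\in\mathscr D$, define
$$f(u)=\max_{\xi\in\mathscr D}\big(n^\top\xi-\tfrac12u|\xi|^2\big),\qquad \Lambda(u,\xi)=f(u)-n^\top\xi+\tfrac12u|\xi|^2\ge0 .$$
The function $f$ is convex, nonincreasing and Lipschitz. By (2.2), it vanishes on $[1,\infty)$ and satisfies $f(u)\ge\frac12(1-u)\gamma^2$. Consequently,
$$\Lambda(u,\xi)\ge\begin{cases}\frac12(u-1)|\xi|^2,&u\ge1,\\[2pt] \frac12(1-u)(\gamma^2-|\xi|^2),&u\le1.\end{cases} \tag{2.3}$$

## 3. The dichotomy

**Theorem 3.1.** *Under Assumptions 2.1, the following are equivalent:*

1. *An optimal strategy exists in every Brownian market and for every initial capital.*
2. *The set $\mathscr C$ is convex or the risk aversion $r$ is constant.*

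The new implication is from 1 to 2. It follows from a more precise statement.

**Theorem 3.2.** *Under Assumptions 2.1, suppose that $r$ is not constant. Let $a$ be a tie point of $\mathscr C$, with $n$ as in Section 2.2. There are constants $\mu_*,c>0$ and a nonempty open interval $J$ such that the following holds for all sufficiently small $T>0$.*

*Let $\mathbb F$ be any Brownian filtration and let $W$ be a $d$-dimensional $\mathbb F$-Brownian motion. Put*
$$\mu_t=\mu_*e^{-c(1-t/T)},\qquad dR_t=(\theta a+\mu_tn)\,dt+dW_t,\qquad H_t=a^\top R_t-\tfrac12\theta|a|^2t. \tag{3.1}$$
*Then for every $x_0\in J$ the value of the problem is finite and no strategy is optimal.*

If $a=0$, then $H=0$. This gives the following converse to [10].

**Corollary 3.3.** *Under Assumptions 2.1, let the origin be an isolated point of $\mathscr C\neq\{0\}$; for example, $\mathscr C=\{0,1\}$. Consider the markets $dR_t=b_t\,dt+dW_t$ with bounded deterministic $b$, the filtration of $W$, and $H=0$. An optimal strategy exists in all these markets, for all initial capitals, if and only if $r$ is constant. Up to affine transformations, this means that $U$ is power or logarithmic for $\theta=1$, and exponential for $\theta=0$.*

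**Remark 3.4.** (i) The short horizon is a normalization. A linear change of time turns (3.1) into a market with any prescribed horizon and constant volatility.

(ii) In (3.1), wealth is measured against the constant strategy $a$. We do not know whether Theorem 3.1 remains true with $H=0$ for sets in which the origin is not a tie point.

(iii) The filtration may be strictly larger than that of $W$, so additional Brownian noise does not restore existence. No claim is made about relaxed controls or about weak formulations in which an arbitrary filtration may be chosen, as in [6].

The existence part is essentially known; compare [10], [17, Example 5.8] and [12]. For compact $\mathscr C$ it has a short proof.

*Proof of Theorem 3.1, 2 ⇒ 1.* Let $\mathscr C$ be convex. We parametrize strategies by the amounts $\vartheta$ invested, so that $X=x_0+\vartheta\bullet R$ is affine in $\vartheta$. The constraint is $\vartheta\in\mathscr C$ for $\theta=0$, and $(X,\vartheta)\in\{(x,x\pi):x\ge0,\ \pi\in\mathscr C\}$ for $\theta=1$. In either case it defines a bounded, closed, convex set of predictable processes in $L^2(P\otimes dt)$. The objective is concave. It is upper semicontinuous by Fatou's lemma, since $U$ has an affine majorant. Weak compactness yields a maximizer.

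Now let $r$ be constant and put $p=\theta-r$. If $p=0$, then $\varphi$ is affine, and it suffices to maximize $\pi^\top b-\frac12r|\sigma^\top\pi|^2$ pointwise. Otherwise we may take $\varphi(z)=e^{pz}/p$. The BSDE
$$d\ell=-p\max_{y\in\mathscr C}\Big\{\ell\big(y^\top b-\tfrac12r|\sigma^\top y|^2\big)+y^\top\sigma\nu\Big\}\,dt+\nu^\top dB,\qquad \ell_T=e^{-pH_T},$$
has a Lipschitz driver and a square-integrable terminal value. It therefore has a square-integrable solution $(\ell,\nu)$ by [19]. By Itô's formula and (2.1), $\ell e^{p(Z+H)}/p$ is a supermartingale for every strategy, and a martingale for a predictable selection of maximizers. Its terminal value is $\varphi(Z_T)$, so that selection is optimal. ∎

The rest of the paper proves Theorem 3.2. We first reduce to bounded risk aversion. We then regularize the Bellman equation and show that, in the limit, a curve separates the region where $\pi=a$ is optimal from the region where $|\pi-a|\ge\gamma$. Finally, we show that optimal wealth would have to pass from the first region into the second, which is impossible in a Brownian filtration.

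## 4. The Bellman equation

Choose a point at which $r'\ne0$. After a translation of $Z$ and an affine change of $\varphi$, we may assume that this point is $0$, that $\varphi(0)=0$ and that $\varphi'(0)=1$. Set
$$\mu_*=r(0),\qquad \varsigma=\operatorname{sign}r'(0),\qquad M=1+2\mu_*,\qquad \kappa=c/T.$$
The constant $c\in(0,1/3]$ is fixed in Proposition 4.2.

We identify a strategy $\pi$ with the $\mathscr D$-valued process $\xi=\pi-a$. In the market (3.1),
$$dZ_t=\big(\mu_tn^\top\xi_t-\tfrac12\theta|\xi_t|^2\big)dt+\xi_t^\top dW_t. \tag{4.1}$$
The strategy $\xi=0$ keeps $Z$ constant, so the value is finite.

### 4.1. Reduction to bounded risk aversion

Define $\tilde\varphi$ by $\tilde\varphi(0)=0$, $\tilde\varphi'(0)=1$ and
$$\theta-\tilde\varphi''/\tilde\varphi'=\tilde r:=\min\{r,2\mu_*\}.$$
Then $\tilde\varphi\ge\varphi$, with equality on the connected component $I$ of $\{r\le2\mu_*\}$ that contains $0$. The functions $\tilde\varphi,\tilde\varphi',\tilde\varphi''$ are bounded by a multiple of $\cosh(Mz)$.

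**Lemma 4.1.** *If $T$ is sufficiently small and $Z_0\in I$, every strategy that is optimal for $\varphi$ is optimal for $\tilde\varphi$.*

*Proof.* Let $z_1$ be a finite endpoint of $I$, and let $O$ be a bounded open neighborhood of $z_1$ on which $\tilde r\ge\frac32\mu_*$. Choose a smooth function $\chi\ge0$ with $\chi(z_1)=0$ and $\chi=\cosh(Mz)$ outside $O$. Put
$$\Psi(t,z)=\tilde\varphi(z)+N(T-t)\chi(z).$$

Outside $O$, the drift rate of $\Psi(t,Z_t)$ is at most $(-N+K+KNT)\cosh(MZ_t)$, where $K$ does not depend on $N$, $T$ or the strategy. This is nonpositive for $N=2K$ and small $T$.

On $O$, for small $T$ we have $\Psi_z>0$ and $(\mu_*-\theta)\Psi_z+\Psi_{zz}<0$, because both inequalities hold uniformly for $\tilde\varphi$. By (2.2), the drift rate there is at most
$$\tfrac12|\xi|^2\big((\mu_*-\theta)\Psi_z+\Psi_{zz}\big)\le0.$$

In view of (2.1), $\Psi(t,Z_t)$ is a supermartingale. Since $\Psi(t,z_1)=\tilde\varphi(z_1)$, switching permanently to $\xi=0$ when $Z$ reaches $\partial I$ does not decrease $E[\tilde\varphi(Z_T)]$. For the modified strategy, $\varphi(Z_T)=\tilde\varphi(Z_T)$. The two problems thus have the same value, and the claim follows from $\tilde\varphi\ge\varphi$. ∎

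From now on we write $\varphi$ and $r$ for $\tilde\varphi$ and $\tilde r$. Thus $r$ is continuous, $0<r\le2\mu_*$, and $r$ is $C^1$ near $0$.

### 4.2. The equation for the risk aversion

Let $s=T-t$ be the time to maturity. Formally, the value function $v(s,z)$ satisfies the Bellman equation
$$v_s=\mu_{T-s}\,v_z\,f(u),\qquad u=\frac{\theta-v_{zz}/v_z}{\mu_{T-s}}.$$
Differentiating twice gives a closed equation for $u$. It is a constrained counterpart of the known equation for optimal investment in the Black–Scholes model; see He and Huang [8]. We use only a regularized version of it, so no regularity of the value function is assumed.

Let $\varrho$ be a smooth probability density supported in $(0,1)$. For $0<\varepsilon<1$, put
$$\beta_\varepsilon(u)=\varepsilon(u-1)-\int f(u+\varepsilon x)\varrho(x)\,dx .$$
This function is smooth and concave, and $\beta_\varepsilon\to-f$ locally uniformly. Moreover,
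$$\varepsilon\le\beta_\varepsilon'\le K,\qquad \beta_\varepsilon(u)=\varepsilon(u-1)\ \text{ for }u\ge1,\qquad |\beta_\varepsilon(u)|\le|u-1|\beta_\varepsilon'(u). \tag{4.2}$$
Here and below, $K$ denotes constants that are independent of $\varepsilon$ and of $T\le1$.

In the variable $y=\varsigma z$, the function $u_0(y)=r(\varsigma y)/\mu_*$ satisfies $u_0(0)=1$ and $u_0'(0)>0$. Let $u_0^\varepsilon$ be its mollification at scale $\varepsilon$. We consider the Cauchy problem
$$u_s=\beta_\varepsilon(u)_{yy}+\Gamma_\varepsilon(s,u)_y+\kappa u,\qquad u(0,\cdot)=u_0^\varepsilon, \tag{4.3}$$
on $[0,T]\times\mathbb R$, where
$$\Gamma_\varepsilon(s,u)=\varsigma\,(\theta-\mu_*e^{-\kappa s}u)\,\beta_\varepsilon(u).$$

For fixed $\varepsilon$, this equation is uniformly parabolic with smooth coefficients, and its initial function has bounded derivatives of all orders. Comparison with solutions that are constant in $y$ gives the a priori bound
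$$0\le u\le2e^{\kappa s}\le3.$$
The classical theory [13, Chapter V, §8] and Schauder estimates therefore give a smooth solution $u^\varepsilon$ with bounded derivatives of all orders. The bounds on the derivatives depend on $\varepsilon$.

**Proposition 4.2.** *There are $c\in(0,1/3]$, $\eta>0$ with $[-\eta,\eta]\subseteq I$, and $y_1\in(-\eta,0)$ with the following property. For every sufficiently small $T$, there are a sequence $\varepsilon\to0$, a constant $A>0$ and a left-continuous function $\psi:(0,T]\to[-\eta,\eta]$ such that:*

1. *The function $s\mapsto\psi(s)+As$ is nondecreasing, $\psi(T)\le y_1$ and $\psi(0+)\ge0$.*
2. *For all but countably many $s$ and all $y\in[-\eta,\eta]$,*
$$\liminf_\varepsilon u^\varepsilon(s,y)>1\ \text{ if }y>\psi(s),\qquad \limsup_\varepsilon u^\varepsilon(s,y)<1\ \text{ if }y<\psi(s).$$

The proof is given in Appendix A.

### 4.3. Verification

The next lemma links the functions $u^\varepsilon$ to optimal strategies.

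**Lemma 4.3.** *If $\xi$ is optimal, then $\Lambda(u^\varepsilon(T-t,\varsigma Z_t),\xi_t)\to0$ in $P\otimes dt$-measure as $\varepsilon\to0$.*

*Proof.* We first recover an approximate value function from $u^\varepsilon$. Put
$$r^\varepsilon(s,z)=\mu_{T-s}u^\varepsilon(s,\varsigma z),\qquad F(s,z)=-\mu_{T-s}\beta_\varepsilon(u^\varepsilon(s,\varsigma z)).$$
Then $0\le r^\varepsilon\le2\mu_*$ and $|F|\le K$, and (4.3) reads
$$-r^\varepsilon_s=\big(F_z+(\theta-r^\varepsilon)F\big)_z.$$
Hence there is a smooth function $k>0$ with $k(0,0)=1$ and
$$(\log k)_z=\theta-r^\varepsilon,\qquad(\log k)_s=F_z+(\theta-r^\varepsilon)F.$$
Integrating the second identity against $\varrho(z)$ shows that $\int\varrho\log k\,dz$ is bounded uniformly in $s$ and $\varepsilon$. The first identity then gives
$$K^{-1}e^{-M|z|}\le k(s,z)\le Ke^{M|z|}. \tag{4.4}$$

Define
$$v^\varepsilon(s,z)=\int_0^zk(0,x)\,dx+\int_0^s(kF)(s',z)\,ds'.$$
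Since $k_s=(kF)_z$, we have $v^\varepsilon_z=k$ and $v^\varepsilon_s=kF$. Also $v^\varepsilon(0,\cdot)\to\varphi$ locally uniformly.

For any strategy, the drift rate of $v^\varepsilon(T-t,Z_t)$ is
$$\mu_t\,k\,\big(\beta_\varepsilon(u^\varepsilon)+f(u^\varepsilon)-\Lambda(u^\varepsilon,\xi_t)\big),$$
where $k$ is evaluated at $(T-t,Z_t)$ and $u^\varepsilon$ at $(T-t,\varsigma Z_t)$. Using (2.1) and (4.4), we obtain
$$E[\varphi(Z_T)]=v^\varepsilon(T,Z_0)-\mathcal L_\varepsilon(\xi)+o(1),\qquad \mathcal L_\varepsilon(\xi):=E\int_0^T\mu_t\,k\,\Lambda(u^\varepsilon,\xi_t)\,dt, \tag{4.5}$$
uniformly over all strategies.

For fixed $\varepsilon$, the infimum of $\mathcal L_\varepsilon$ is zero. Indeed, take a partition of $[0,T]$. On each interval, use a Borel selection of a zero of $\Lambda(u^\varepsilon,\cdot)$, with $u^\varepsilon$ evaluated at the left endpoint. As $u^\varepsilon$ and $\Lambda(\cdot,\xi)$ are Lipschitz, $\mathcal L_\varepsilon$ tends to zero with the mesh.

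By (4.5), the value of the problem is thus $v^\varepsilon(T,Z_0)+o(1)$, and $\mathcal L_\varepsilon(\xi)\to0$ for an optimal $\xi$. The lower bound in (4.4) yields the claim. ∎

## 5. Nonexistence

### 5.1. Sticky processes in Brownian filtrations

The following is a variant of Warren's theorem [23], and it rests on the same coupling idea, due to Tsirelson [22]. We need a version that allows for variable volatility and an arbitrary decreasing part.

**Lemma 5.1.** *Let $\mathbb F$ be the Brownian filtration of $B$. Let $Y\ge0$ be bounded, càdlàg and adapted, with $Y_0=0$. Suppose that*
$$Y-\int\nu^\top dB-A\int1_{\{Y=0\}}\,dt\quad\text{is nonincreasing}, \tag{5.1}$$
*where $A\ge0$ is a constant and $\nu$ is predictable with $|\nu|\in\{0\}\cup[k_1,k_2]$ for constants $0<k_1\le k_2$. Then $Y\equiv0$.*

*Proof.* For small $\alpha>0$, let $\rho=1-\alpha(1+k_2^2/k_1^2)\in(0,1)$. On an extension of the probability space, put $B'=\rho B+\sqrt{1-\rho^2}\,B''$, where $B''$ is an independent copy of $B$. Let $(Y',\nu')$ be the same functional of $B'$ as $(Y,\nu)$ is of $B$.

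Consider $G(x,y)=xy(x+y)^{\alpha-1}$ for $x,y>0$. Then
$$0\le G_x=y(y+\alpha x)(x+y)^{\alpha-2}\le(x+y)^\alpha,$$
and
$$\begin{aligned}(x+y)^{3-\alpha}G_{xx}&=-(1-\alpha)y(2y+\alpha x)\le-2(1-\alpha)y^2,\\ 0\le(x+y)^{3-\alpha}G_{xy}&=\alpha(x^2+y^2)+(2-\alpha+\alpha^2)xy\le\alpha(x^2+y^2)+2xy.\end{aligned}$$
The symmetric statements hold for $G_y$ and $G_{yy}$. We claim that
$$|\nu|^2G_{xx}+2\rho\,\nu^\top\nu'\,G_{xy}+|\nu'|^2G_{yy}\le0. \tag{5.2}$$
This is clear if $\nu=0$ or $\nu'=0$. Otherwise, let $Q=|\nu|^2y^2+|\nu'|^2x^2$. Then
$$2|\nu||\nu'|xy\le Q,\qquad|\nu||\nu'|(x^2+y^2)\le(k_2/k_1)^2Q.$$
Hence $(x+y)^{3-\alpha}$ times the left-hand side of (5.2) is at most
$$2Q\big(-1+\alpha+\rho+\alpha k_2^2/k_1^2\big)=0.$$

Apply Itô's formula to $G(Y+\delta,Y'+\delta)$ for $\delta>0$. The decreasing parts in (5.1), including their jumps, make nonpositive contributions because $G$ increases in each variable. By (5.2),
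$$E[G(Y_t+\delta,Y_t'+\delta)]\le G(\delta,\delta)+A\int_0^tE\Big[\big(1_{\{Y_s=0\}}+1_{\{Y_s'=0\}}\big)(Y_s+Y_s'+2\delta)^\alpha\Big]ds.$$
Let $\delta\to0$. The event $\{Y_s=Y_s'=0\}$ does not contribute to the limit. With $G$ extended by continuity, we get
$$E[G(Y_t,Y_t')]\le A\|Y\|_\infty^\alpha\int_0^tP\big[1_{\{Y_s=0\}}\ne1_{\{Y_s'=0\}}\big]\,ds. \tag{5.3}$$

Now let $\alpha\to0$, so that $\rho\to1$. For every real Borel functional $\Phi$ on Wiener space, $\Phi(B')\to\Phi(B)$ in probability. This is immediate for continuous $\Phi$. It follows in general by approximation in Wiener measure, since $B$ and $B'$ have the same law. Hence the right-hand side of (5.3) tends to zero.

On the other hand, $G\to xy/(x+y)$ uniformly on bounded sets, so the left-hand side tends to $E[Y_t]/2$. Therefore $Y_t=0$ for all $t$. ∎

### 5.2. Proof of Theorem 3.2

Let $T$ be small enough for Lemma 4.1 and Proposition 4.2. Let $J$ be the interval of initial capitals for which $\varsigma Z_0\in(y_1,0)$. Suppose that $x_0\in J$ and that $\xi$ is optimal. By Lemma 4.1, it is also optimal for the modified utility.

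Put $\psi(0)=\psi(0+)$ and
$$\Xi_t=\psi(T-t)-\varsigma Z_t,\qquad\tau=\inf\{t:|Z_t|\ge\eta\}\wedge T.$$
Then $\Xi$ is a càdlàg semimartingale with $\Xi_0<0$, and $|\Xi|\le2\eta$ on $[0,\tau]$. By Proposition 4.2(1) and (4.1), there is a constant $A'>0$ such that
$$\Xi+\varsigma\int\xi^\top dW-A't\quad\text{is nonincreasing}. \tag{5.4}$$

Along a further subsequence, the convergence in Lemma 4.3 holds almost everywhere. Proposition 4.2(2) and (2.3) then show that, almost everywhere on $[0,\tau]$, we have $\xi=0$ where $\Xi<0$ and $|\xi|\ge\gamma$ where $\Xi>0$. The occupation time formula gives $\int1_{\{\Xi=0\}}|\xi|^2dt=0$. Thus, almost everywhere on $[0,\tau]$,
$$\xi=0\ \text{ on }\{\Xi\le0\},\qquad|\xi|\ge\gamma\ \text{ on }\{\Xi>0\}. \tag{5.5}$$

Let $N=2A'/\gamma^2$, $h(x)=(1-e^{-Nx^+})/N$ and $Y=h(\Xi_{\cdot\wedge\tau})$. We check that $Y$ satisfies (5.1). Choose $C^2$ functions $h_j$ that agree with $h$ on $[0,\infty)$, are constant on $(-\infty,-1/j]$, and satisfy $0\le h_j'\le2$.

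In Itô's formula for $h_j(\Xi)$, there is no second-order term on $\{\Xi\le0\}$, by (5.5). On $\{\Xi>0\}$ we have $A'h'+\frac12|\xi|^2h''\le0$. Using (5.4), we find that
$$h_j(\Xi)+\varsigma\int1_{\{\Xi>0\}}e^{-N\Xi}\xi^\top dW-2A'\int1_{\{\Xi\le0\}}\,dt$$
is nonincreasing on $[0,\tau]$. Letting $j\to\infty$ and representing $W$ as an integral with respect to $B$, we obtain (5.1) with the constant $2A'$ and
$$|\nu|=1_{[0,\tau]}1_{\{\Xi>0\}}e^{-N\Xi}|\xi|.$$
This process is bounded, and almost everywhere it is either zero or at least $\gamma e^{-2N\eta}$.

Lemma 5.1 yields $\Xi\le0$ on $[0,\tau]$. By (5.5), $Z$ is constant there, and so $\tau=T$. But then
$$\Xi_T=\psi(0+)-\varsigma Z_0>0,$$
a contradiction. This proves Theorem 3.2, and with it Theorem 3.1 and Corollary 3.3. ∎

## Appendix A. Proof of Proposition 4.2: the free boundary

The function $u_0$ is known to be monotone only near the origin, and we have no bounds on the derivatives of $u^\varepsilon$ that are uniform in $\varepsilon$. We therefore study a globally monotone reference solution and transfer its properties to $u^\varepsilon$ by counting intersections.

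We often omit $\varepsilon$ from the notation. By (4.2),
$$|\Gamma|\le K|\beta|,\qquad|\Gamma_u|\le K\beta',\qquad|\Gamma_{su}|\le K\kappa\qquad\text{for }0\le u\le10. \tag{A.1}$$
Fix $\lambda,\eta>0$ with $\lambda\eta\le1/6$ such that, on $[-3\eta,3\eta]$, the function $u_0$ is $C^1$ with $u_0'>4\lambda$ and $u_0\le3/2$. Put $\delta=\lambda\eta/10$. Then choose $c\in(0,1/3]$ and $y_1\in(-\eta/4,0)$ such that
$$2(e^c-1)\le\delta/4,\qquad u_0(2y_1)>e^{-c/2}.$$

### A.1. A reference solution

Let $S$ be a smooth function with $S(u)=u$ for $u\le2$, $0<S(u)\le u$ on $(2,3)$ and $S=0$ on $[3,\infty)$. Define $w_0$ by $w_0'=\lambda S(w_0)$ and $w_0(0)=1$. On $[-2\eta,2\eta]$ we have
$$w_0(y)=e^{\lambda y}\le3/2,\qquad\lambda/2\le w_0'\le2\lambda.$$
Let $w=w^\varepsilon$ be the solution of
$$w_s=\beta(w)_{yy}+\Gamma(s,w)_y+\kappa S(w),\qquad w(0,\cdot)=w_0. \tag{A.2}$$
As for (4.3), it takes values in $[0,3]$ and has bounded derivatives of all orders.

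**Lemma A.1.** *We have $w_y>0$ and $w_s\le A_0w_y$, where $A_0>0$ depends on $T$ but not on $\varepsilon$.*

*Proof.* Consider the linear operator
$$\mathcal Pg=g_s-(\beta'(w)g)_{yy}-(\Gamma_u(s,w)g)_y-\kappa S'(w)g.$$
Differentiating (A.2) gives $\mathcal Pw_y=0$ and $\mathcal Pw_s=\Gamma_{su}w_y$. The strong maximum principle shows that $w_y>0$.

At $s=0$, the concavity of $\beta$ and the identities $w_0''=\lambda S'(w_0)w_0'$ and $S(w_0)=w_0'/\lambda$ give $w_s\le(K+\kappa/\lambda)w_y$. Put
$$g=(K+\kappa/\lambda+K\kappa s)\,w_y-w_s.$$
Then $g(0,\cdot)\ge0$, and $\mathcal Pg\ge0$ by (A.1). The maximum principle for bounded solutions gives $g\ge0$. ∎

**Lemma A.2.** *For all sufficiently small $T$ and $\varepsilon$, we have $|u-u_0|\le\delta$ and $|w-w_0|\le\delta$ on $[0,T]\times[-2\eta,2\eta]$.*

*Proof.* We give the proof for $u$. The same barriers work for $w$. Choose $\rho>0$ such that, for small $\varepsilon$,
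$$|u(0,y)-u_0(x)|\le\delta/2\qquad\text{whenever }|x|\le2\eta\text{ and }|y-x|\le\rho.$$
Fix $x$ and work on the strip $|y-x|\le\rho$.

For the upper bound, let
$$\overline u=e^{\kappa s}\big(u_0(x)+\delta/2+3(y-x)^2/\rho^2+K_1s\big).$$
As long as $K_1T\le1$, we have $\overline u\le10$. The concavity of $\beta$ and (A.1) then bound $\beta(\overline u)_{yy}+\Gamma(s,\overline u)_y$ from above by a constant that is independent of $K_1$, $T$ and $\varepsilon$. Take $K_1$ to be that constant. Then $\overline u$ is a supersolution that dominates $u$ on the parabolic boundary. If $K_1T\le\delta/4$, we conclude that $u(s,x)\le u_0(x)+\delta$.

For the lower bound we may assume that $l:=u_0(x)-\delta/2>0$. Let $\chi(y)=(1-(y-x)^2/\rho^2)^3$ and $m=\beta(l)-\beta(0)$. Define $\underline u(y)$ by
$$\beta(\underline u)=\beta(0)+m\chi.$$
Then $0\le\underline u\le l\le2$ and $m\chi\le K\underline u$. By (A.1),
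$$\beta(\underline u)_{yy}+\Gamma(s,\underline u)_y+\kappa\underline u\ge m\big(\chi''-K|\chi'|+\kappa\chi/K\big).$$
We have $\chi''\ge K|\chi'|$ near the two endpoints, and $\chi$ is bounded away from zero elsewhere. The right-hand side is therefore nonnegative once $\kappa=c/T$ is large. So $\underline u$ is a stationary subsolution that lies below $u$ on the parabolic boundary, and $u(s,x)\ge l$. ∎

From now on, $T$ and $\varepsilon$ are as in Lemma A.2. Both $u$ and $w$ are less than $1$ at $y=-\eta/4$ and greater than $1$ at $y=\eta/4$. For each $s$ we can thus choose $\psi^\varepsilon(s),\omega^\varepsilon(s)\in(-\eta/4,\eta/4)$ with
$$u^\varepsilon(s,\psi^\varepsilon(s))=w^\varepsilon(s,\omega^\varepsilon(s))=1.$$

**Lemma A.3.** *For $s\in(0,T]$ and $h\in(0,\eta/4]$,*
$$\liminf_{\varepsilon\to0}w^\varepsilon(s,\omega^\varepsilon(s)+h)\ge1+\kappa\min\Big\{s,\frac h{2A_0}\Big\},\qquad\limsup_{\varepsilon\to0}w^\varepsilon(s,\omega^\varepsilon(s)-h)<1.$$

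*Proof.* Put $\Delta=\min\{s,h/(2A_0)\}$. Suppose that $|x_\varepsilon|\le\eta$ and $w^\varepsilon(s,x_\varepsilon)\to1$ along some sequence. By Lemma A.1,
$$w(s',y)\ge w\big(s,y-A_0(s-s')\big)\qquad\text{for }s'\le s.$$
Hence $1-o(1)\le w^\varepsilon\le2$ on the rectangle $[s-\Delta,s]\times[x_\varepsilon+h/2,x_\varepsilon+h]$. There, $\beta(w)$ and $\Gamma(\cdot,w)$ tend to zero uniformly.

Integrate (A.2) over this rectangle against a translate of a fixed smooth probability density in $y$, supported inside the rectangle. Since $w$ increases in $y$, we obtain
$$w^\varepsilon(s,x_\varepsilon+h)\ge1+\kappa\Delta-o(1).$$
The choice $x_\varepsilon=\omega^\varepsilon(s)$ gives the first claim. If the second failed, we could take $x_\varepsilon=\omega^\varepsilon(s)-h$ along a subsequence, and we would get $1\ge1+\kappa\Delta$. ∎

### A.2. Comparison and passage to the limit

We use the Sturm theorem in the form given by Angenent [1]. Let $D$ solve a linear, homogeneous, uniformly parabolic equation with smooth coefficients on a compact rectangle, and suppose that $D$ has no zero on the lateral sides. Then the number of zeros of $D(s,\cdot)$ is nonincreasing in $s$.

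**Lemma A.4.** *For $s\in[0,T]$ and $|y|\le\eta$, the difference*
$$u^\varepsilon(s,y)-w^\varepsilon\big(s,y-\psi^\varepsilon(s)+\omega^\varepsilon(s)\big)$$
*has the sign of $y-\psi^\varepsilon(s)$. In particular, so does $u^\varepsilon(s,y)-1$.*

*Proof.* For a constant $x$ with $|x|\le\eta/2$, let $D(s,y)=u(s,y)-w(s,y-x)$ on $[0,T]\times[-\eta,\eta]$. Both terms are at most $2$, so they solve the same equation. Hence $D$ solves a linear equation of the above type.

By Lemma A.2,
$$D(s,\eta)\ge4\lambda\eta-3\lambda\eta-2\delta>0,$$
and in the same way $D(s,-\eta)<0$. Moreover, $D_y(0,\cdot)>0$. Hence $D(s,\cdot)$ has exactly one zero for every $s$. For a given $s$, take $x=\psi^\varepsilon(s)-\omega^\varepsilon(s)$. That zero is then $\psi^\varepsilon(s)$. ∎

*Proof of Proposition 4.2.* **Step 1: the speed of the boundary.** Let $j$ be smooth and convex, with $j=0$ on $(-\infty,1]$ and $0\le j'\le1$. Where $u>1$, we have $\beta'=\varepsilon$ and $|\Gamma_u|\le K\varepsilon$. Thus, for $|y|\le\eta$,
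$$j(u)_s\le\varepsilon\,j(u)_{yy}+\Big(\int_1^uj'(x)\Gamma_u(s,x)\,dx\Big)_y+2\kappa.$$
Integrate against a smooth probability density $\zeta$ supported in $(-\eta,\eta)$, and let $j(u)\to(u-1)^+$. For $s<s'$ this gives
$$\int(u(s',y)-1)^+\zeta\,dy\le\int(u(s,y)-1)^+\zeta\,dy+2\kappa(s'-s)+K_\zeta\,\varepsilon, \tag{A.3}$$
where $K_\zeta$ does not change when $\zeta$ is translated.

Let $0<s<s'\le T$ be so close that $s'-s<s'/2$ and $h:=5A_0(s'-s)\le\eta/4$. Suppose that $\psi^\varepsilon(s)\ge\psi^\varepsilon(s')+2h$ along a sequence $\varepsilon\to0$. In (A.3), use translates of a fixed $\zeta$ supported in $[\psi^\varepsilon(s')+h,\psi^\varepsilon(s')+2h]$.

The integral on the right vanishes by Lemma A.4. By Lemmas A.3 and A.4, the lower limit of the left-hand side is at least
$$\kappa\min\{s',\tfrac52(s'-s)\}>2\kappa(s'-s),$$
a contradiction. With $A=10A_0$, we have shown that
$$\limsup_{\varepsilon\to0}\big(\psi^\varepsilon(s)-\psi^\varepsilon(s')\big)\le A(s'-s). \tag{A.4}$$
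Subdividing the interval extends this to all $0<s<s'\le T$.

**Step 2: the limit.** Choose a sequence $\varepsilon\to0$ along which $\psi^\varepsilon$ converges at all rational points of $(0,T)$. By (A.4), the limit plus $As$ is nondecreasing. Define $\psi$ on $(0,T]$ by taking left limits.

By (A.4) again, $\psi^\varepsilon(s)\to\psi(s)$ at every continuity point $s<T$ of $\psi$, and $\psi(T)\le\liminf\psi^\varepsilon(T)$. At these continuity points, assertion 2 follows from Lemmas A.3 and A.4 and the monotonicity of $w$.

**Step 3: the endpoints.** For a smooth probability density $\zeta$ with compact support, (4.3) gives
$$\Big|\int\big(e^{-\kappa s}u^\varepsilon(s,y)-u_0^\varepsilon(y)\big)\zeta\,dy\Big|\le K_\zeta\,s, \tag{A.5}$$
where $K_\zeta$ is independent of $\varepsilon$ and $T$.

Take $\zeta$ supported in $(2y_1,y_1)$. For small $T$ and $\varepsilon$,
$$\int u^\varepsilon(T,y)\zeta\,dy\ge e^c\big(e^{-c/2}-K_\zeta T\big)>1.$$
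By Lemma A.4, $\psi^\varepsilon(T)\le y_1$, and hence $\psi(T)\le y_1$.

Finally, let $x\in(-\eta,0)$ and take $\zeta$ supported in $(x,x/2)$. By (A.5), $\int u^\varepsilon(s,y)\zeta\,dy<1$ for all small $s$ and $\varepsilon$, so that $\psi^\varepsilon(s)\ge x$. As $x$ was arbitrary, $\psi(0+)\ge0$. ∎
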